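# Sharp Efficiency Constants for Sequential Uniform Approximation in Statistical Learning Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Koltchinskii, Abdallah, Ariola, Dorato and Panchenko call a stopping rule strongly efficient if, after giving up a constant factor $K$ in accuracy, it stops with high probability no later than any rule that guarantees uniform approximation by the empirical measure. We find the best factor that works for all function classes and all distributions. It is $4$, and it is $8$ for rules that double the sample at each step. If a rule may use $\lambda\ge1$ times as many samples as its competitor, the threshold is $\max\{2,4/\lambda\}$. Rademacher rules come arbitrarily close to these thresholds. For $1<K<2$, squaring the sample size is necessary in the worst case, and sufficient. The lower bounds hold for one fixed class of indicator functions, known to the rule. The upper bounds assume that all rules start from a large enough multiple of $\varepsilon^{-2}\log(4/\delta)$ samples. We do not decide whether the threshold values themselves are attained.

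**keywords:** Statistical Learning, Rademacher bootstrap, Stopping Times, Lower Bounds, Symmetrization, Robust Control.

# 1 Introduction

A randomized control design draws plants at random and replaces the expected cost of each controller by an average. It must decide when all these averages are accurate at once. Koltchinskii, Abdallah, Ariola, Dorato and Panchenko [1] proposed to let the data decide, by doubling the sample until a Rademacher average becomes small. They also proposed a way to judge such a rule. It is required to reach only accuracy $K\varepsilon$, and its stopping time is compared with those of procedures that reach accuracy $\varepsilon$. In *weak* efficiency the competitor has a fixed sample size, and in *strong* efficiency it is any valid sequential rule. The theorem of [1] gives weak efficiency with $K=K_1K_2=5\cdot24=120$.

Much of this constant pays for random fluctuations and can be removed by starting with a larger sample. A factor $4$ remains, because the classical symmetrization and desymmetrization inequalities [3] each cost a factor $2$. One might expect a better statistic to avoid this loss. A rule may use any resampling scheme, complete knowledge of the function class, and unlimited computation. Moreover, its competitor is not an oracle, since it too has to be valid under every distribution.

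We show that the factor $4$ cannot be avoided. For the class of binary digits of an integer, no family of stopping times is strongly efficient with $K_1K_2<4$. We also determine what additional samples buy in the worst case over classes. With $\lambda$ times as many samples, the threshold falls as $4/\lambda$ until it reaches $2$ at $\lambda=2$. No further constant multiple helps, and a factor between $1$ and $2$ costs the square of the competitor's sample size. The matching upper bounds use the initial sample size of [1], multiplied by a constant that grows as $K$ approaches its threshold.

The main step is the construction of a family of sets with two opposing properties. It shatters every set of $L$ points, so a rule that has seen $L$ points cannot exclude the largest possible error. Yet each member arises from one of polynomially many sets by adding at most about $L/4$ points and deleting at most about $L/4$ points. A competitor can use this to certify an error four times smaller.

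Section 2 states the results and compares them with earlier work. Section 3 interprets them for control design, and Section 4 lists what remains open. The theorems are proved in the Appendix.

# 2 Sequential Learning Algorithms and Their Limits

Let $\mathcal F$ be a countable class of measurable functions from a space $S$ into $[0,1]$. Let $X_1,X_2,\dots$ be i.i.d. with distribution $P$, and let $P_n$ be the empirical measure of the first $n$ observations. We write
$$\|P_n-P\|=\sup_{f\in\mathcal F}|P_nf-Pf|.$$
Suprema over $P$ run over all distributions on $S$.

Stopping times may use auxiliary randomness independent of the data, including a Rademacher sequence $\{r_j\}$. We allow them the value $\infty$, but no result depends on this. The competitors in our lower bounds are almost surely finite under every $P$. Our algorithms are almost surely finite whenever $\mathbb E\|P_n-P\|\to0$.

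As in [1], an integer initial sample size $\bar n(\varepsilon,\delta)$, non-increasing in both arguments, is imposed on all rules.

**Definition 1** A stopping time $\tau$ is *$(\varepsilon,\delta)$-accurate* if
$$\sup_P\mathbb P_P\{\tau<\infty,\ \|P_\tau-P\|\ge\varepsilon\}\le\delta .$$
The set of such stopping times with $\tau\ge\bar n(\varepsilon,\delta)$ is denoted by $\mathcal T(\varepsilon,\delta)$.

**Definition 2** Let $K\ge1$, and let $g$ be a non-decreasing function with $g(\infty)=\infty$. A family $\{\nu(\varepsilon,\delta)\}$ is *$(K,g)$-efficient* for $\mathcal F$ if there is a constant $K_3$ such that, for all $\varepsilon>0$ and $\delta\in(0,1)$, we have $\nu(\varepsilon,\delta)\in\mathcal T(K\varepsilon,\delta)$ and
$$\sup_P\mathbb P_P\{\nu(\varepsilon,\delta)>g(\tau)\}\le K_3\delta\qquad\text{for all }\tau\in\mathcal T(\varepsilon,\delta).$$

The case $g(t)=t$ is the strong efficiency of [1, Definition 2] with respect to all distributions. Indeed, if $\nu$ is strongly efficient with constants $K_1,K_2$, then $\nu(K_2\varepsilon,\delta)$ is $(K_1K_2,t)$-efficient. Conversely, a $(K,t)$-efficient family is strongly efficient with $K_1=K$ and $K_2=1$.

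Strong efficiency implies weak efficiency when the fixed sample complexity is at least $\bar n$ [1]. We seek lower bounds only for the strong notion, since a rule that knows $\mathcal F$ can meet the weak one by using the best fixed sample size.

Let $S_m=\{0,1\}^m$, and let $S_\infty$ be the countable set of binary sequences with finitely many ones. For $m\le\infty$, let $\mathcal F_m$ be the class of coordinate functions on $S_m$. Thus $\mathcal F_\infty$ is the class of binary digits of a nonnegative integer.

**Theorem 1** Let $K\ge1$, $0<\varepsilon<1/K$ and $\beta\in(0,1)$. Consider either of two cases:

1. $N=\lfloor\lambda n\rfloor$, where $\lambda>0$ and $K\lambda<4$;
2. $N=\lfloor cn^2\rfloor$, where $K<2$ and $c=c(K,\varepsilon,\beta)>0$ is a suitable constant.

For every sufficiently large $n$ there is an $m_0$, with $\log m_0=O(N\log n)$, such that the following holds for $\mathcal F_m$ whenever $m_0\le m\le\infty$. For every $\delta\in(0,1)$ and every $(K\varepsilon,\delta)$-accurate stopping time $\nu$, there are a finitely supported distribution $P$ and an $(\varepsilon,\beta)$-accurate stopping time $\tau\ge n$ such that
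$$\mathbb P_P\{\tau=n\ \text{ and }\ \nu>N\}\ge1-\delta-\beta .$$
The time $\tau$ is almost surely finite under every distribution.

**Proof:** See Appendix.

We now describe rules that match these bounds. Fix $\eta\in(0,1/10]$ and assume that
$$\bar n(\varepsilon,\delta)\ge\frac{4}{\eta^3\varepsilon^2}\log\frac4\delta .\tag{1}$$
Put $n_0=\bar n(\varepsilon,\delta)$ and $n_k=\lceil(1+\eta)^kn_0\rceil$. Define
$$R_n=\Big\|\frac1n\sum_{j=1}^nr_j\delta_{X_j}\Big\|,\qquad W_n=\Big\|\frac1n\sum_{j=1}^n\delta_{X_j}-\frac1{n^2}\sum_{j=n+1}^{n+n^2}\delta_{X_j}\Big\| .$$

**Algorithm 1** Given $\kappa\ge1$, examine $n=n_0,n_1,\dots$ in turn. Stop at the first $n$ with $R_n\le\kappa(1+8\eta)\varepsilon$. The *doubling version* examines $n=n_0,2n_0,4n_0,\dots$ instead.

**Algorithm 2** Examine $n=n_0,n_1,\dots$ in turn. Stop at time $n+n^2$ for the first $n$ with $W_n\le(1+6\eta)\varepsilon$.

Apart from its threshold and initial size, the doubling version of Algorithm 1 is the rule of [1].

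**Theorem 2** Under (1), the following hold for every countable class $\mathcal F$ of functions into $[0,1]$.

1. For $\lambda\ge1$, Algorithm 1 with $\kappa=\max\{1,2/\lambda\}$ is $(K,\lambda t)$-efficient, with $K=(1+10\eta)\max\{2,4/\lambda\}$ and $K_3=3$.
2. The doubling version with $\kappa=4$ is $(K,t)$-efficient, with $K=8(1+10\eta)$ and $K_3=3$.
3. Algorithm 2 is $(K,3t^2)$-efficient, with $K=1+10\eta$ and $K_3=7$.

Each rule stops almost surely under every $P$ for which $\mathbb E\|P_n-P\|\to0$.

**Proof:** See Appendix.

**Corollary 1** In each row below, the middle column can be achieved for every countable class, under (1) with $\eta$ small enough. The last column is impossible for $\mathcal F_\infty$, whatever the function $\bar n$ and the constant $K_3$.

| Requirement | Possible | Impossible |
|---|---|---|
| Strong efficiency | $K_1K_2>4$ | $K_1K_2<4$ |
| Strong efficiency on a deterministic doubling schedule | $K_1K_2>8$ | $K_1K_2<8$ |
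| $(K,\lambda t)$-efficiency, $\lambda\ge1$ | $K>\max\{2,4/\lambda\}$ | $K<\max\{2,4/\lambda\}$ |
| $(K,g)$-efficiency, $1<K<2$ | $g(t)=3t^2$ | $g(t)=o(t^2)$ |

**Proof:** The middle column is Theorem 2. For the last column, suppose that an efficient family exists. Fix $\varepsilon<1/K$, and fix $\delta$ with $1-2\delta>K_3\delta$. Apply Theorem 1 with $\beta=\delta$ and with $n\ge\bar n(\varepsilon,\delta)$ large, so that $\tau\in\mathcal T(\varepsilon,\delta)$.

Case 1 excludes $g(t)=\lambda t$ when $K<4/\lambda$. Case 2 excludes every $g(t)=o(t^2)$, and hence every linear $g$, when $K<2$.

Finally, let $K<8$ and suppose that the finite values of $\nu(\varepsilon,\delta)$ lie in $\{2^ka:k\ge0\}$. Use case 1 with $1/2<\lambda<4/K$ and $n=2^{k+1}a-1$. For large $k$ we have $N\ge2^ka$, so $\nu>N$ forces $\nu\ge2^{k+1}a>n$. ∎

The same obstruction appears when the sample size is fixed.

**Corollary 2** Let $1\le K<4$, $0<\varepsilon<1/K$ and $\beta,\delta\in(0,1)$, and let $n$ be sufficiently large. For the class $\mathcal F_\infty$, let $\hat\Delta_n$ be any possibly randomized statistic of $X_1,\dots,X_n$ such that $\mathbb P_P\{\|P_n-P\|\le\hat\Delta_n\}\ge1-\delta$ for all $P$. Then for some $P$,
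$$\mathbb P_P\{\|P_n-P\|<\varepsilon\ \text{ and }\ \hat\Delta_n\ge K\varepsilon\}\ge1-\delta-2\beta .$$

**Proof:** Let $\nu=n$ if $\hat\Delta_n<K\varepsilon$, and let $\nu=\infty$ otherwise. This time is $(K\varepsilon,\delta)$-accurate. Apply Theorem 1 with $\lambda=1$, and note that $\mathbb P_P\{\tau=n,\ \|P_n-P\|\ge\varepsilon\}\le\beta$. ∎

The usual bound $2R_n+O(\sqrt{\log(2/\delta)/n})$ is valid, and with probability $1-\delta$ it is at most $4\|P_n-P\|+O(\sqrt{\log(2/\delta)/n})$. This follows from Lemma 1 below and concentration. Corollary 2 shows that no distribution-free confidence bound can lower the factor $4$, even with an additive term that tends to zero uniformly in $P$.

## Comparison with Earlier Results

The efficiency notions and the Rademacher stopping rule are due to [1] and the longer report [2]. Parts 1 and 2 of Theorem 2 refine their argument and rest on classical symmetrization [3]. The main new result is Theorem 1, especially its first case. We know of no earlier lower bound on $K_1K_2$.

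Many alternatives to the Rademacher average have been studied since. They include maximal discrepancy [4], exchangeable bootstrap weights [5], [6], corrections for asymmetry [7], and empirical centering [8]. Maillard and Saumard [6] review the known comparisons between such bootstrap averages and $\mathbb E\|P_n-P\|$, including Arlot's observation that Fromont's inequality is tight. A tightness example of this kind limits one statistic. Corollary 2 limits all statistics.

Quadratic sample sizes have appeared in related problems. Müller, Luo and Barber [9] find the scale $n^2$ for distribution-free lower bounds on the risk of a model class. Dughmi and Pour [10] show that a supervised learner needs an essentially quadratic increase in samples to compete with every certifiable semi-supervised guarantee, and that such an increase suffices. We borrow two ideas from this line of work: resampling from about $n^2$ points (Lemma 3), and certifying that a distribution is spread out (Lemma 5). In [10] the increase persists under every constant loss of accuracy. In our problem it disappears once $K>2$.

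Two other ingredients are standard. Lemma 4 uses the pairwise independent hash functions of Carter and Wegman [11]. Lemma 6 uses the second moment method for detecting a planted object; see, for instance, [12].

# 3 Applications to Control Design

The classes $\mathcal F_m$ arise from a stabilization problem. Consider the first-order plant
$$\dot z=-z+2X^{T}u,\qquad u\in\mathbb R^m,$$
with uncertain parameter $X\in\{0,1\}^m$. The $j$th candidate controller is $u=e_jz$, where $e_j$ is the $j$th unit vector. The closed loop is unstable exactly when the $j$th coordinate of $X$ equals $1$. Estimating all $m$ probabilities of instability is therefore the uniform approximation problem for $\mathcal F_m$.

Suppose that a general-purpose procedure must estimate the costs of all candidate controllers to within $0.1$, the accuracy used in the example of [1]. The theorem of [1] compares its stopping time with the fixed sample size needed for accuracy $0.1/120\approx0.0008$.

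With a large enough common initial sample, the doubling rule keeps pace with every sequential procedure of any given accuracy below $0.0125$. A finer schedule raises this value to $0.025$, and allowing twice as many plants raises it to $0.05$. By Corollary 1, none of these three numbers can be increased for all classes.

These are worst-case statements. The lower bounds use very many controllers, and (1) enlarges the initial sample. We therefore claim no change in the sample size for the $51$ controllers in the aircraft example of [1].

# 4 Conclusions

In the worst case over classes, the price of strong efficiency is a factor $4$ in accuracy, and the Rademacher statistic of [1] comes arbitrarily close to it. The doubling schedule costs a further factor $2$. With a finer schedule, the same statistic is optimal for every constant multiple $\lambda\ge1$ of the sample size.

We have not settled the boundary values of $K$, or the best constant when the initial sample is exactly as small as in [1]. Our lower bounds concern uniform approximation by the empirical measure, which is what the definitions of [1] require. They do not address the weaker task of selecting one nearly optimal controller.

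# Appendix

We use two standard inequalities.

- If a function of independent variables changes by at most $c_j$ when its $j$th argument changes, then each one-sided deviation of size $y$ from its mean has probability at most $\exp(-2y^2/\sum c_j^2)$ [13].
- For $\ell$ independent variables in $[0,1]$, the probability that some centered partial sum has absolute value at least $y$ is at most $2\exp(-2y^2/\ell)$ [14].

We prove Theorem 2 first, because the competitor in Theorem 1 uses it as a fallback.

## A. The upper bounds

Write $D(n)=D_P(n)=\mathbb E\|P_n-P\|$.

**Lemma 1** The sequence $D(n)$ is non-increasing, and $nD(n)$ is non-decreasing. For all $n,N\ge1$,
$$\tfrac12D(N)\le\mathbb ER_N\le\max\{1,2n/N\}\,D(n)+2/\sqrt N .$$

**Proof:** The measure $P_{n+1}$ is the average of its $n+1$ leave-one-out versions, so $D(n+1)\le D(n)$. By Jensen's inequality, adding an independent centered term cannot decrease an expected norm, so $nD(n)$ is non-decreasing. It follows that $kD(k)\le\max\{k,n\}D(n)$ for all $k\ge0$, with the left side read as $0$ when $k=0$.

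The lower bound on $\mathbb ER_N$ is the symmetrization inequality [3, Lemma 2.3.1]. For the upper bound, write
$$\sum_{j\le N} r_jf(X_j)=\sum_{j\le N} r_j\big(f(X_j)-Pf\big)+Pf\sum_{j\le N} r_j .$$
Let $J$ be the number of positive signs. Given the signs, the first sum on the right is a difference of centered sums of lengths $J$ and $N-J$. These lengths have the same law, so
$$N\,\mathbb ER_N\le2D(n)\,\mathbb E\max\{J,n\}+\sqrt N .$$
Now use $\max\{J,n\}\le\max\{N/2,n\}+|J-N/2|$, together with $\mathbb E|J-N/2|\le\sqrt N/2$ and $D(n)\le1$. ∎

If $\varepsilon>1$, the algorithms stop at their first test and the claims of Theorem 2 are immediate. For the rest of Part A assume $\varepsilon\le1$ and (1). Put
$$\zeta=\eta\varepsilon,\qquad e(n)=\exp(-n\zeta^2/2).$$
By bounded differences, each one-sided deviation of size $\zeta$ of $\|P_n-P\|$, $R_n$ or $W_n$ from its mean has probability at most $e(n)$.

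Let $a=2\eta^{-1}\log(4/\delta)$. Since $n_0\zeta^2/2\ge a$ and $n_k\ge(1+k\eta)n_0$,
$$\sum_{k\ge0}e(2^kn_0)\le\sum_{k\ge0}e(n_k)\le\frac{e^{-a}}{1-e^{-a\eta}}\le\frac\delta3 .\tag{2}$$
Condition (1) also gives
$$2/\sqrt{n_0}\le\zeta,\qquad n_{k+1}\le(1+\eta)n_k+1\le(1+2\eta)n_k .\tag{3}$$

**Lemma 2** Let $n^*(P)=\min\{n\ge n_0:D_P(n)\le(1+3\eta)\varepsilon\}$, with $\min\emptyset=\infty$. For every $\tau\in\mathcal T(\varepsilon,\delta)$ and every $P$,
$$\mathbb P_P\{\tau<n^*(P)\}\le2\delta .$$

**Proof:** Put $Y_t=t(P_t-P)$. Let $f_k$ be the first function in an enumeration of $\mathcal F$ with $|Y_{n_k}f_k|\ge\|Y_{n_k}\|-\zeta n_k/2$. It depends only on the first $n_k$ observations. Conditioning on them and using the maximal inequality gives
$$\max_{n_k\le t\le(1+\eta)n_k}|(Y_t-Y_{n_k})f_k|\le\zeta n_k/2$$
except with probability $2\exp(-\zeta^2n_k/(2\eta))\le2e(n_k)$. Also, $\|Y_{n_k}\|\ge n_k(D(n_k)-\zeta)$ except with probability $e(n_k)$. By (2), with probability at least $1-\delta$ both bounds hold for all $k$.

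Work on this event. Given $t\ge n_0$, choose $k$ with $n_k\le t<n_{k+1}$. Then $t\le(1+\eta)n_k$ by (3), and
$$\|Y_t\|\ge n_k(D(n_k)-2\zeta)\ge n_k(D(t)-2\zeta).$$
If $\|P_t-P\|<\varepsilon$, it follows that $D(t)<(1+\eta)\varepsilon+2\zeta$, so $t\ge n^*(P)$. Apply this with $t=\tau$ and use the accuracy of $\tau$. ∎

**Lemma 3** Let $n\ge n_0$ and $\mathbb E_PW_n>(1+5\eta)\varepsilon$. Then $\mathbb P_P\{\tau\le n\}\le6\delta$ for every $\tau\in\mathcal T(\varepsilon,\delta)$.

**Proof:** Let $M=n^2$. Draw $Z_1,\dots,Z_M$ independently from $P$, and let $Q$ be their empirical measure. Draw independent uniform indices $I_1,\dots,I_n$ from $\{1,\dots,M\}$. Given the $Z_i$, the variables $Z_{I_1},\dots,Z_{I_n}$ form a sample from $Q$, with empirical measure $Q_n$.

We first compare $\mathbb ED_Q(n)$ with $\mathbb E_PW_n$. In the list $(Z_{I_j})$, replace each entry whose index has already occurred by a fresh draw from $P$. In the list $(Z_i)$, replace each selected entry by a fresh draw. The resulting $n+M$ variables are i.i.d. with law $P$. The expected number of replacements in the first list is at most $n^2/(2M)=1/2$, and there are at most $n$ in the second. Hence, by (3),
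$$\mathbb ED_Q(n)\ge\mathbb E_PW_n-\frac1{2n}-\frac nM>(1+4\eta)\varepsilon .$$

Changing $Z_i$ changes $\|Q_n-Q\|$ by at most $n^{-1}\#\{j:I_j=i\}+1/M$. It therefore changes $D_Q(n)$ by at most $2/M$. So $D_Q(n)>(1+3\eta)\varepsilon$ except with probability $e(M)\le\delta$, and for such $Q$ we have $n<n^*(Q)$.

By Lemma 2, the rule $\tau$ applied to the resampled data stops by time $n$ with probability at most $3\delta$. The indices $I_j$ are distinct with probability at least $1/2$. Conditionally on that event, the resampled data are i.i.d. with law $P$. The claim follows. ∎

**Proof of Theorem 2:** All three rules satisfy $\nu\ge n_0\ge\bar n(K\varepsilon,\delta)$.

*Parts 1 and 2.* By (2) and Lemma 1, with probability at least $1-\delta$, every $n$ in the schedule satisfies
$$\|P_n-P\|\le D(n)+\zeta\le2\mathbb ER_n+\zeta\le2R_n+3\zeta .$$
At the stopping time this is less than $2\kappa(1+10\eta)\varepsilon=K\varepsilon$. This proves accuracy.

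Set $\lambda=1$ in part 2, and write $n^*=n^*(P)$. If $n^*=\infty$, Lemma 2 gives $\mathbb P\{\nu>\lambda\tau\}\le\mathbb P\{\tau<\infty\}\le2\delta$. Otherwise let $N$ be the largest member of the schedule with $N\le\lambda n^*$. In part 1 we have $N\ge\lambda n^*/(1+2\eta)$, and in part 2 we have $N\ge n^*/2$. In both cases Lemma 1 gives
$$\mathbb ER_N\le\kappa(1+2\eta)(1+3\eta)\varepsilon+\zeta\le\kappa(1+7\eta)\varepsilon .$$
Thus $\nu\le N\le\lambda n^*$ except with probability $e(N)\le\delta$. With Lemma 2 this yields $\mathbb P\{\nu>\lambda\tau\}\le3\delta$.

*Part 3.* Monotonicity and Jensen's inequality give $D(n+n^2)\le D(n)\le\mathbb EW_n$. By (2), with probability at least $1-\delta$ we have $\|P_{n+n^2}-P\|\le W_n+2\zeta$ throughout the schedule. At the stopping time this is at most $(1+8\eta)\varepsilon<K\varepsilon$.

Let $k$ be the first index with $\mathbb EW_{n_k}\le(1+5\eta)\varepsilon$. If there is none, Lemma 3 gives $\mathbb P\{\tau<\infty\}\le6\delta$. Otherwise $\nu\le2n_k^2$ except with probability $\delta$. If $k=0$, then $n_k\le\tau$. If $k\ge1$, Lemma 3 shows that $\tau>n_{k-1}$ except with probability $6\delta$, and then $n_k\le1.2\,\tau$ by (3). In all cases $\mathbb P\{\nu>3\tau^2\}\le7\delta$.

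Finally, if $D(n)\to0$, then $\mathbb ER_n\to0$ by Lemma 1, and $\mathbb EW_n\le2D(n)\to0$. So each rule stops almost surely. ∎

## B. The lower bounds

Write $[M]=\{1,\dots,M\}$. The constant $4$ comes from the next lemma, through the inequality $p(1-p)\le1/4$.

**Lemma 4** Let $M$ be prime and $1\le L\le M$. There is a family $\mathcal B$ of at most $2M^3$ subsets of $[M]$ with the following property. Whenever $E\subseteq T\subseteq[M]$ and $|T|\le L$, some $B\in\mathcal B$ satisfies
$$\max\{|E\setminus B|,\ |(T\setminus E)\cap B|\}\le L/4+\sqrt L+1 .$$

**Proof:** Let $\mathcal B$ consist of the sets
$$\{i\in[M]:(vi+w)\bmod M<a\},\qquad 0\le a\le M,\quad 0\le v,w<M,$$
with $a,v,w$ integers. We may assume $\ell=|T|\ge1$. Put $p=|E|/\ell$ and $a=\lfloor pM\rfloor$, and choose $v,w$ independently and uniformly. The events $\{i\in B\}$ are then pairwise independent, each with probability $q=a/M\in(p-1/M,p]$.

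The two cardinalities have means $p\ell(1-q)\le L/4+1$ and $(1-p)\ell q\le L/4$. Each has variance at most $L/4$. By Chebyshev's inequality, each exceeds its mean by more than $\sqrt L$ with probability at most $1/4$. Some choice of $v,w$ therefore satisfies both bounds. ∎

We now fix the parameters for Theorem 1. Let $M$ be a prime in $[n^3,2n^3]$.

*Case 1.* Choose $\gamma\in(K\varepsilon,1)$ and $\rho>0$ with $(\gamma+\rho)\lambda/4<\varepsilon-3\rho$. This is possible because $K\lambda<4$. Put
$$L=\lceil(\gamma+\rho)N\rceil,\qquad s=L/4+\sqrt L+1,$$
and take $\mathcal B$ from Lemma 4.

*Case 2.* Choose $\gamma\in(K\varepsilon,1)$ and $\rho>0$ with $\gamma/2<\varepsilon-3\rho$. This is possible because $K<2$. Put
$$c=\frac{\rho^2}{16\log(8/\beta)},\qquad L=s=N,$$
and let $\mathcal B$ consist of the single set $\{1,\dots,\lfloor M/2\rfloor\}$.

In both cases $\gamma$ and $\rho$ do not depend on $n$, and $2\le L\le M$ for large $n$. Define the family of subsets of $[M]$
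$$\mathcal G=\{(B\cup U)\setminus V:\ B\in\mathcal B,\ U\subseteq[M]\setminus B,\ V\subseteq B,\ |U|\le s,\ |V|\le s\}.$$
Taking $U=E\setminus B$ and $V=(T\setminus E)\cap B$, with $B$ from Lemma 4 in case 1, shows that
$$\text{if }E\subseteq T\subseteq[M]\text{ and }|T|\le L,\text{ then }G\cap T=E\text{ for some }G\in\mathcal G.\tag{4}$$
Call a subset of $[M]$ a *patch* if it has at most $s$ elements and is contained in, or disjoint from, some $B\in\mathcal B$. The sets $U$ and $V$ in the definition of $\mathcal G$ are patches.

Let $\mu$ be the distribution on $\{0\}\cup[M]$ with $\mu(0)=1-\gamma$ and $\mu(i)=\gamma/M$ for $i\in[M]$. Consider a list $A=(A_1,\dots,A_{m_0})$ of subsets of $[M]$, where $m_0\le m$. For $i\in\{0\}\cup[M]$, let $x^A(i)\in S_m$ have $j$th coordinate $1\{i\in A_j\}$ for $j\le m_0$, and all later coordinates zero. Let $P^A$ be the image of $\mu$ under $x^A$.

Call $A$ *regular* if its entries belong to $\mathcal G$ and every member of $\mathcal G$ occurs in it. For a regular list, (4) and $L\ge2$ imply that $x^A$ is injective.

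**Lemma 5** For all sufficiently large $n$, uniformly in $m_0$, $m$ and the regular list $A$, there is an $(\varepsilon,\beta)$-accurate stopping time $\tau^A\ge n$ with
$$\mathbb P_{P^A}\{\tau^A=n\}\ge1-\beta/4 .$$
It is almost surely finite under every distribution.

**Proof:** Identify each $i\in\{0\}\cup[M]$ with the point $x^A(i)$, and let $O$ be the rest of $S_m$. Say that the first $n$ observations *pass* if:

- (a) none of them lies in $O$;
- (b) no point of $[M]$ occurs twice among them;
- (c) every patch has empirical measure at most $\varepsilon-3\rho$.

Since $S_m$ is countable, the empirical measure converges in total variation under every distribution. Theorem 2, applied with accuracy parameter $\varepsilon/8$, $\lambda=1$, $\eta=1/10$ and a large enough initial size, therefore supplies an almost surely finite $(\varepsilon,\beta/2)$-accurate time $\sigma>n$. Put $\tau^A=n$ if the sample passes, and $\tau^A=\sigma$ otherwise.

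*The sample passes under $P^A$.* Condition (a) always holds, and (b) fails with probability at most $n^2/M\to0$. In case 1, (b) implies (c) for large $n$, because
$$s/n\to(\gamma+\rho)\lambda/4<\varepsilon-3\rho .$$
In case 2, every patch lies in the single set $B\in\mathcal B$ or in $[M]\setminus B$. The $\mu$-measures of these two sets tend to $\gamma/2<\varepsilon-3\rho$. By Chebyshev's inequality, (c) holds with probability tending to one.

*Accuracy.* Let $Q$ be any distribution on $S_m$. It suffices to show that
$$\mathbb P_Q\{\text{the sample passes and }\|Q_n-Q\|\ge\varepsilon\}\le\beta/2 .\tag{5}$$
There are three possibilities.

First, suppose that $Q(O)\ge\rho$. Then (a) has probability at most $e^{-\rho n}$.

Second, suppose that $Q(U)\ge\rho$ for some patch $U$. By the Chernoff bound, the number $k$ of observations in $U$ is at least $\rho n/2$, except with probability $e^{-\rho n/8}$. Given $k$, these observations are i.i.d. on at most $s$ points. By Maclaurin's inequality, the probability that they are distinct is largest for the uniform law, so it is at most $\exp(-k(k-1)/(2s))$. For $\rho n\ge4$, condition (b) thus has probability at most
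$$e^{-\rho n/8}+\exp\Big(-\frac{\rho^2n^2}{16s}\Big).$$
The last term tends to zero in case 1. It is at most $\beta/8$ in case 2, by the choice of $c$.

Third, suppose that $Q(O)<\rho$ and that $Q(U)<\rho$ for every patch $U$. By Hoeffding's inequality, $|Q_n(B)-Q(B)|\le\rho$ for all $B\in\mathcal B$, except with probability $4M^3e^{-2\rho^2n}\to0$. Suppose that this holds and that the sample passes. Each of the first $m_0$ coordinate functions has the form
$$f=1_B+1_U-1_V+h,$$
where $B\in\mathcal B$, the sets $U,V$ are patches, and $0\le h\le1_O$. By (a), $Q_nh=0$. Hence
$$\begin{aligned}|Q_nf-Qf|&\le|Q_n(B)-Q(B)|+|Q_n(U)-Q_n(V)|+|Q(U)-Q(V)|+Q(O)\\&\le\rho+(\varepsilon-3\rho)+\rho+Q(O).\end{aligned}$$
Every later coordinate vanishes outside $O$, so its error is at most $Q(O)$. Thus $\|Q_n-Q\|\le\varepsilon-\rho+Q(O)<\varepsilon$.

None of these probability bounds depends on $Q$, $A$, $m_0$ or $m$. This proves (5) for large $n$. ∎

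We next hide sets with a large error inside a random list. Let
$$\mathcal H=\{[M]\setminus T:\ T\subseteq[M],\ |T|\le N\},\qquad b=\lceil16\beta^{-2}|\mathcal G|^2|\mathcal H|^2\rceil,\qquad m_0=b|\mathcal H| .$$
Since $|\mathcal G|\le2M^3(M+1)^{2s}$ and $|\mathcal H|\le(M+1)^N$, we have $\log m_0=O(N\log n)$.

Divide the $m_0$ positions into blocks of length $b$, one for each $H\in\mathcal H$. Let $A$ have independent entries, uniform on $\mathcal G$. To obtain $A'$ from $A$, choose one position uniformly in each block, independently, and overwrite it with that block's set $H$. Let $i_1,i_2,\dots$ be i.i.d. with law $\mu$, independent of both lists.

**Lemma 6** For all sufficiently large $n$, the laws of $(x^A(i_t))_{t\le N}$ and $(x^{A'}(i_t))_{t\le N}$, averaged over the lists, are within $\beta/2$ in total variation.

**Proof:** Let $T=\{i_1,\dots,i_N\}\cap[M]$. In case 1, Chebyshev's inequality gives $\mathbb P\{|T|>L\}\le\beta/4$ for large $n$. In case 2 this probability is zero.

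Condition on indices with $|T|\le L$. The two samples are then the same function of the traces $(A_j\cap T)_j$ and $(A'_j\cap T)_j$, respectively. It suffices to compare these traces.

Consider the block of $H$. Let $p$ be the probability that a uniform $G\in\mathcal G$ satisfies $G\cap T=H\cap T$. By (4), $p\ge1/|\mathcal G|$. On this block, the likelihood ratio of the traces of $A'$ with respect to those of $A$ is
$$\Lambda=\frac1{bp}\sum_{j\text{ in the block}}1\{A_j\cap T=H\cap T\}.$$
It has mean $1$ and variance $(1-p)/(bp)\le|\mathcal G|/b$. The total variation distance for the block is $\frac12\mathbb E|\Lambda-1|\le\sqrt{|\mathcal G|/b}$.

The blocks are independent under both laws, so the distance for the whole list is at most $|\mathcal H|\sqrt{|\mathcal G|/b}\le\beta/4$. Averaging over the indices completes the proof. ∎

**Proof of Theorem 1:** Take $n$ large enough for Lemmas 5 and 6 and for the inequality $\gamma(1-N/M)\ge K\varepsilon$. The latter is possible because $N/M\to0$ and $\gamma>K\varepsilon$. Let $\nu$ be $(K\varepsilon,\delta)$-accurate for $\mathcal F_m$.

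Fix any value of $A'$ and sample from $P^{A'}$ through the indices $i_t$. For each $t\le N$, the set $H=[M]\setminus\{i_1,\dots,i_t\}$ belongs to $\mathcal H$, so it occurs in $A'$. The corresponding coordinate has empirical mean $0$ at time $t$, while its true mean is
$$\mu(H)\ge\gamma(1-N/M)\ge K\varepsilon .$$
Stopping at any time $t\le N$ is therefore an error, and so $\mathbb P_{P^{A'}}\{\nu\le N\}\le\delta$.

The event $\{\nu\le N\}$ depends only on the first $N$ observations and the independent auxiliary randomness. Averaging over $A'$ and applying Lemma 6 gives
$$\mathbb E_A\,\mathbb P_{P^A}\{\nu>N\}\ge1-\delta-\beta/2 .$$
The list $A$ fails to be regular with probability at most
$$|\mathcal G|e^{-b/|\mathcal G|}\le|\mathcal G|^2/b\le\beta/4 .$$
Hence some regular list $A$ satisfies $\mathbb P_{P^A}\{\nu>N\}\ge1-\delta-3\beta/4$. Take $P=P^A$ and $\tau=\tau^A$. By Lemma 5,
$$\mathbb P_P\{\tau=n,\ \nu>N\}\ge1-\delta-\beta .\qquad∎$$
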